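# How fast must a moving target move? Sharp limits for command-driven moving targets in two-site attack detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a secret must change in order to expose an attacker who reads and rewrites all traffic between a plant and its control station. The plant is linear and public, with white Gaussian innovations. The commands are bounded and i.i.d., and the two sites cannot compare their records. The plant site adds a secret function of the received commands to its residual. This moving target belongs to a fixed class: combinations of finitely many bounded features, or affine filters of any order, with exponentially fading memory in both cases.

Suppose that the secret may change by at most $\nu_t$ at step $t$, with $\nu_t$ nonincreasing. We prove that some target exposes every persistent attack if and only if $\sum_t\nu_t^2=\infty$. For constant speed $\nu$ and secret-key rate $R$, the detection window needed at a fixed confidence and damage level has order $\max(\nu^{-2},R^{-1})$. The lower bound in $\nu$ comes from an attack that leaves no trace at the plant site. At the station it leaves evidence proportional to the quadratic variation of the secret, plus an arbitrarily small constant. The upper bound is attained by an affine target with no loss of control performance.

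## I. Introduction

An attacker who knows the plant and controls both network channels can alter the plant input and remove the effect from the measurements [2]. A private watermark defeats such attacks only if the attacker cannot read the control signal [3]. Moving target defence instead equips the plant with secret dynamics, which are varied in time so that the attacker cannot learn them [4]–[6].

Li, Ding, Zhong, Zhao and Shi [1] describe these defences through input and output residuals. They observe that the plant site and the control station hold different records, and they place a detector at each site. They propose time-varying secret filters [1, Sec. III-C], and a secret plant-side filter driven by the input residual [1, Sec. V-A, scheme C]. The security argument is that these filters are hard to identify. This leaves the basic design question open: how fast must the secret change, and how much key must it consume?

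Earlier analyses measure security by the attacker's estimation error. This is done for moving targets in [4], [5] and for unknown constant plants in [7], [8]. For the attacks in [8], which send a prediction plus fresh noise, the detector's evidence is the accumulated squared prediction error. Recent work treats identification-based covert attacks without noise [9] and re-keying for encrypted control [10]. To our knowledge, no matching bounds on the speed of a moving target are known against arbitrary attackers.

Estimation error turns out to be the wrong measure. A random walk with steps of size $\nu$, observed in unit noise, is tracked with error variance of order $\nu$. This suggests detection within about $1/\nu$ steps. We show that the attacker can last for order $1/\nu^2$ steps, because the tracking error can be used as part of the noise that the station expects to see.

Under the assumptions of Section II, the contributions are as follows.

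- We construct one attack that works against every target in the class. Its evidence is bounded by an arbitrarily small constant plus a multiple of $\sum\nu_t^2$. For finitely many command values and finite memory, it replaces almost all commands (Theorem 1).
- We give an affine target and two tests that limit the damage of every attacker (Theorem 2).
- We prove that, for nonincreasing speed limits, $\sum\nu_t^2=\infty$ is necessary and sufficient for exposing all persistent attacks (Theorem 3).
- We prove that the required detection window has order $\max(\nu^{-2},R^{-1})$ (Theorem 4).

Several ingredients come from elsewhere. The Gaussian bookkeeping in Lemma 3 is related to the comparison of normal experiments [11], [12]. Inequality (10) is the energy inequality of the least-mean-squares algorithm [13]. Weak secret tags are used in physical-layer authentication [14], and the use of two tests to bound distortion follows [3]. The key-rate converse adapts the authentication bounds of [15], [16], and the key reduction uses small-bias spaces [17], [18].

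**Notations.** $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, with inner product $\langle\cdot,\cdot\rangle$. For a random sequence, $\|x\|=(\sum_k\mathbb E|x_k|^2)^{1/2}$. $D$ is the Kullback–Leibler divergence, and logarithms are natural. Pinsker's inequality bounds total variation by $\sqrt{D/2}$. Positive constants $C,c$ may change from line to line. They depend on the command law, the target class and other parameters declared fixed, but never on the speed, key rate or horizon.

## II. Preliminaries and Problem Formulation

### A. Configuration of the control system

The plant has input $u_t\in\mathbb R^p$ and output $y_t\in\mathbb R^m$. As in [1], the plant and controller have public stable coprime factors with

$$
\begin{bmatrix}X&Y\\-\hat N&\hat M\end{bmatrix}
\begin{bmatrix}M&-\hat Y\\N&\hat X\end{bmatrix}=I. \tag{1}
$$

Here $Y,\hat Y$ are strictly proper, and $X(\infty),\hat M(\infty)$ are invertible. The plant is in innovation form, $\hat My-\hat Nu=e$, with $e_t$ i.i.d. $\mathcal N(0,I)$.

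Let $(u^s,y^s)$ and $(u^p,y^p)$ be the network signals at the station and at the plant site. The station runs the controller $Xu^s+Yy^s=v$. The commands $v_t$ are i.i.d. and independent of $e$. They have mean zero and covariance $\Sigma\succ0$, and take values in a compact set $\mathcal V$. Put $\sigma^2=\operatorname{tr}\Sigma$. There is no attack before time 1, and earlier commands are public.

From time 1 on, the plant site generates an auxiliary signal $q$. It applies $u=u^p+\hat Yq$ and transmits $y^p=y+\hat Xq$. For $i\in\{s,p\}$, define the residuals

$$
v^i=Xu^i+Yy^i,\qquad r^i=\hat My^i-\hat Nu^i .
$$

By (1),

$$
v^s=v,\qquad r^p=e+q,\qquad
\begin{bmatrix}u\\y\end{bmatrix}
=\begin{bmatrix}M\\N\end{bmatrix}v^p+\begin{bmatrix}-\hat Y\\\hat X\end{bmatrix}e. \tag{2}
$$

Thus $q$ costs no control performance, and an attack acts on the plant only through $v^p-v$. The maps from network signals to residuals are public causal bijections, so we work with residuals throughout. We call $r^p$ and $r^s$ the *replies*.

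### B. Moving targets

The signal $q_t$ is a function of the received commands and of a secret parameter $\theta_t$. Fix one of the following two classes.

**Class F (features).** Here $q_t=\theta_t f(v^p_t,v^p_{t-1},\dots)$ and $|\theta|_*=|\theta|$. The public map $f$ is bounded, measurable and finite-dimensional. It changes by at most $C\rho^k$, where $\rho<1$, if the latest $k$ commands are held fixed. We assume that $\mathbb E ff^\top$ is nonsingular under the command law, and that $1$ and the components of $v^p_t$ lie in the span of the features. For commands with finitely many values, indicator features give all functions of the last $n$ commands.

**Class L (affine filters).** Here

$$
q_t=q^0_t+\sum_{j\ge0}Q_{t,j}v^p_{t-j},\qquad
\theta_t=(q^0_t,Q_{t,0},Q_{t,1},\dots),
$$

and $|\theta|_*=|q^0|+\sup_j\rho^{-j}|Q_j|$ for a fixed $\rho\in(0,1)$.

**Definition 1.** A *target* is a random sequence $(\theta_t)_{t\ge1}$, independent of $(v,e)$, with $|\theta_t|_*\le\bar\theta$. The bound $\bar\theta>0$ is part of the class. The target has *speed* $(\nu_t)$ if $|\theta_{t+1}-\theta_t|_*\le\nu_t$ for all $t$. It has *key rate* $R\in(0,\infty]$ if $\limsup_t H(\theta_1,\dots,\theta_t)/t\le R$, where $H$ is Shannon entropy.

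The two classes have a common representation.

**Lemma 1.** There are $\gamma\in(0,1)$ and a feature map $\phi$, with values in a Euclidean space or in $\ell_2$, having the following properties. Write $\phi_t$ and $\phi^p_t$ for its values on the histories of $v$ and $v^p$, and put $\Gamma=\mathbb E\phi_t\phi_t^\top$.

(i) $|\phi|\le1$, and $\phi$ changes by at most $C\gamma^k$ if the latest $k$ commands are held fixed. Moreover,

$$
\big|\mathbb E[\phi_t\phi_t^\top\mid v_j,\ j\le t-k]-\Gamma\big|\le C\gamma^k. \tag{3}
$$

(ii) $q_t=\Theta_t\phi^p_t$ with $\Theta_t=\Psi_t\Gamma$, where $\Psi_t$ is a fixed linear function of $\theta_t$ and $|\Psi_t|\le C|\theta_t|_*$.

*Proof.* In class F, rescale $f$ and put $\Psi_t=\Theta_t\Gamma^{-1}$. In class L, let $\gamma=\rho^{1/4}$ and $\phi_t=c(1,v_t,\gamma v_{t-1},\gamma^2v_{t-2},\dots)$. Then $\Gamma=c^2\operatorname{diag}(1,\Sigma,\gamma^2\Sigma,\dots)$. Take for $\Psi_t$ the blocks $c^{-3}q_t^0$ and $c^{-3}\gamma^{-3j}Q_{t,j}\Sigma^{-1}$. The latter have norm at most $C\gamma^j|\theta_t|_*$. To obtain (3), replace the commands up to time $t-k$ by independent copies. ∎

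### C. Problem formulation

At time $t$, an *attacker* sees $v_t$, chooses $v^p_t$, sees $r^p_t$, and chooses $r^s_t$. It may use any causal randomized rule. It knows the law of the target and the detectors, but not the realization of the target. A command outside $\mathcal V$ triggers an alarm at once, so we assume $v^p_t\in\mathcal V$. *Nominal* operation means $v^p=v$ and $r^s=r^p$.

Both sites know the realization of the target. A detector at site $i$ may use this realization and the record $(v^i,r^i)$ in any causal way. The sites have no secure link over which to compare records.

**Definition 2.** An attack is *persistent* on the event

$$
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n|v^p_t-v_t|^2>0 .
$$

**Definition 3.** Fix a damage level $\delta\in(0,\sigma^2]$. A target is *$T$-secure* if, for every window $I$ of $T$ consecutive instants, each site has a test, decided by the end of $I$, such that:

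- each test has false-alarm probability at most $1/10$;
- for every attacker, the probability that $\sum_{t\in I}|v^p_t-v_t|^2\ge\delta T$ while neither test alarms is at most $1/10$.

We ask which speeds allow every persistent attack to be detected, and which speeds and key rates allow $T$-security.

## III. An Attack on All Slowly Moving Targets

The attacker answers the station from a stored estimate of $\Theta_t$. One block later, it presents the same features to the real plant. It then adds the genuine replies to the estimate and subtracts the forged ones. The subtraction keeps the forged noise exactly white.

### A. The commands

The attacker listens during $(s,t_0]$, where $t_0=s+h$. Block $k\ge1$ consists of the $L$ instants after $t_0+(k-1)L$. Let $w$ be the attacker's own independent sequence with the command law. In block 1 the attacker sends $w$. Afterwards it uses one of two rules.

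**Rule (a), delay.** Send $v^p_t=v_{t-L}$.

**Rule (b), takeover.** This rule applies in class F when $\mathcal V$ is finite and $f$ depends only on the last $n\le L$ commands. The *type* of a block consists of its first $n-1$ symbols, its last $n-1$ symbols, and the counts of its substrings of length $n$. Let $\pi$ be the nominal law of a block.

We use Marton's inequality [19]: if $\pi$ is a product law on $\mathcal V^L$, then any law $\pi'$ has a coupling with $\pi$ whose expected Hamming distance is at most $\sqrt{L\,D(\pi'\|\pi)/2}$. For each type $\tau$, fix such a coupling for $\pi'=\pi(\cdot\mid\tau)$. If the station's block $k$ has type $\tau$, draw block $k+1$ of $v^p$ from this coupling, given block $k+1$ of $w$.

From now on $L$ is fixed. Let $\Phi_k$ be the matrix whose columns are the $\phi_t$ of block $k$, in time order.

**Lemma 2.** Under either rule, $v^p$ is i.i.d. with the command law and is independent of $e$ and the target. The instants of block $k+1$ can be ordered, using only the commands, so that the matrix $\Phi^p_k$ of their features $\phi^p_t$ satisfies

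$$
|\Phi^p_k-\Phi_k|\le C\gamma^k. \tag{4}
$$

Under rule (b), the long-run fraction of instants with $v^p_t\ne w_t$ is almost surely $O(\sqrt{(\log L)/L})$, with a constant depending only on $|\mathcal V|$ and $n$.

*Proof.* For rule (a), the law of $v^p$ is clear, and (4) follows from fading memory.

For rule (b), averaging $\pi(\cdot\mid\tau)$ over $\tau$ gives $\pi$, and different blocks use independent inputs. Equal types give equal multisets of features within a block. For $k\ge2$, they also give equal features across the block boundary. Hence $\Phi^p_k=\Phi_k$ for $k\ge2$ after reordering.

Finally, $D(\pi(\cdot\mid\tau)\|\pi)=-\log\pi(\tau)$. Its mean is at most the logarithm of the number of types, which is $O(\log L)$. Jensen's inequality and the strong law give the last claim. ∎

### B. The replies

Put $\mu=1/(2L)$, so that $\mu\Phi_k^\top\Phi_k\preceq I/2$. Let $U_k$ be the upper triangular Cholesky factor with $U_k^\top U_k=I-\mu\Phi_k^\top\Phi_k$.

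**Algorithm 1: Forging the replies**

1. After listening, compute
$$\hat\Theta=\Big(\frac1h\sum_{s<t\le t_0}r^p_t\phi_t^\top\Big)(\Gamma+h^{-1/4}I)^{-1}.$$
Set $S_1=\hat\Theta+Z_1$ and $S_2=\hat\Theta+Z_2$, where $Z_1,Z_2$ have independent $\mathcal N(0,\mu)$ entries.
2. In block $k$, send the station the columns of
$$F_k=S_k\Phi_k+\Xi_kU_k,$$
where $\Xi_k$ is a fresh standard normal $m\times L$ matrix.
3. At the end of block $k+1$, let $P_k$ contain the genuine replies of that block, ordered as in Lemma 2. Set
$$\tilde P_k=P_k+\hat\Theta(\Phi_k-\Phi_k^p),\qquad S_{k+2}=S_k+\mu(\tilde P_k-F_k)\Phi_k^\top .$$

The algorithm is causal, because column $i$ of $U_k$ depends only on the first $i$ columns of $\Phi_k$. In $\ell_2$, the matrices $Z_1,Z_2$ are only applied to vectors independent of them, so the resulting series converge almost surely.

Fix a realization of the target, and put $\bar\Theta_k=\Theta_{t_0+(k-1)L}$ and $\Delta_k=\bar\Theta_{k+2}-\bar\Theta_k$. Let $E^p_k$ be the matrix of innovations contained in $P_k$. Then $\tilde P_k=\bar\Theta_k\Phi_k+G_k+E_k^p$, where

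$$
G_k=\big[(\Theta_t-\bar\Theta_k)\phi^p_t\big]_{t\in\text{block }k+1}+(\bar\Theta_k-\hat\Theta)(\Phi^p_k-\Phi_k). \tag{5}
$$

By linearity, the stored estimate and the forged replies split into bias and noise:

$$
S_k=\bar\Theta_k+\beta_k+Z_k,\qquad F_k=\bar\Theta_k\Phi_k+b_k+E^s_k. \tag{6}
$$

Here $\beta_k=\hat\Theta-\bar\Theta_k$ for $k=1,2$, and

$$
E^s_k=Z_k\Phi_k+\Xi_kU_k,\qquad Z_{k+2}=Z_k+\mu(E^p_k-E^s_k)\Phi_k^\top, \tag{7}
$$

$$
b_k=\beta_k\Phi_k,\qquad \beta_{k+2}+\Delta_k=\beta_k+\mu(G_k-b_k)\Phi_k^\top. \tag{8}
$$

Let $\mathcal F_k$ be generated by the data up to $t_0$, all randomness of the command rule including $w$, and the station's commands through block $k$. Then $\beta_k$ is $\mathcal F_{k-1}$-measurable. The station's commands from block $k$ on are independent of $\mathcal F_{k-1}$.

**Lemma 3.** Given $\mathcal F_\infty$, the entries of $E^s_1,E^s_2,\dots$ are i.i.d. standard normal.

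*Proof.* Given $\mathcal F_\infty$, the matrices $\Phi_k,U_k$ are deterministic. The matrices $Z_1,Z_2,\Xi_k,E^p_k$ are independent, centred and Gaussian. Different rows do not interact, so we treat one row.

Suppose that $Z_k$ has covariance $\mu I$ and is independent of $(\Xi_k,E^p_k)$. Then $E^s_k$ has covariance $\mu\Phi_k^\top\Phi_k+U_k^\top U_k=I$. Its cross-covariance with $Z_k-\mu E^s_k\Phi_k^\top$ is $\mu\Phi_k-\mu\Phi_k=0$. The latter variable is therefore independent of $E^s_k$, and has covariance $\mu I-\mu^2\Phi_k\Phi_k^\top$. Adding $\mu E^p_k\Phi_k^\top$ restores the covariance $\mu I$.

Thus $(E^s_k,Z_{k+2})$ is an independent pair with the required laws, and it is a function of $(Z_k,\Xi_k,E^p_k)$ alone. By induction, $E^s_1,\dots,E^s_k,Z_{k+1},Z_{k+2}$ are mutually independent, and independent of all $\Xi_j,E^p_j$ with $j>k$. ∎

**Lemma 4.** Suppose that the target is constant from time $t_1$ on, and put $\omega^2=\sum_{s<t<t_1}\nu_t^2$. Then

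$$
\|b\|\le C(h^{-1/4}+h^{3/4}\omega),
$$

where $C$ does not depend on $h$, $s$ or $t_1$.

*Proof.* *Step 1: the initial error.* Summing over $(s,t_0]$, we have

$$
\frac1h\sum r^p_t\phi_t^\top-\Theta_{t_0}\Gamma
=\frac1h\sum\Big(\Theta_{t_0}(\phi_t\phi_t^\top-\Gamma)+e_t\phi_t^\top+(\Theta_t-\Theta_{t_0})\phi_t\phi_t^\top\Big).
$$

The first two averages have root mean square at most $Ch^{-1/2}$, by (3) and by the independence of $e$. The third is at most $Ch^{1/2}\omega$. For $\lambda=h^{-1/4}$,

$$
|\Theta_{t_0}\Gamma(\Gamma+\lambda I)^{-1}-\Theta_{t_0}|
=\lambda|\Psi_{t_0}\Gamma(\Gamma+\lambda I)^{-1}|\le C\lambda .
$$

Put $\varrho=h^{-1/4}+h^{3/4}\omega$, so that $\varrho\ge\omega$. We have shown that $\hat\Theta-\Theta_{t_0}$ has root mean square at most $C\varrho$. The same bound follows for $\beta_1$ and $\beta_2$. Since $|\bar\Theta_k-\Theta_{t_0}|\le C\sqrt k\,\omega$, equations (4) and (5) give

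$$
\|G\|\le C\varrho. \tag{9}
$$

Also, $\Delta_k=\Delta_k'\Gamma$, where $\Delta'_k$ is the corresponding increment of $\Psi$, and $\|\Delta\|\le\|\Delta'\|\le C\omega$.

*Step 2: energy.* From (8) and $\mu\Phi_k^\top\Phi_k\preceq I$,

$$
\begin{aligned}
|\beta_{k+2}+\Delta_k|^2
&\le|\beta_k|^2+2\mu\langle b_k,G_k-b_k\rangle+\mu|G_k-b_k|^2\\
&=|\beta_k|^2+\mu|G_k|^2-\mu|b_k|^2 .
\end{aligned} \tag{10}
$$

Take expectations and sum over $k$. Since $\Delta_k$ is deterministic,

$$
\mu\|b\|^2\le C\varrho^2-2\sum_k\big\langle(\mathbb E\beta_{k+2})\Gamma,\Delta'_k\big\rangle. \tag{11}
$$

Only finitely many $\Delta'_k$ are nonzero, so $\|b\|<\infty$.

*Step 3: the mean bias.* Put $d_k=\beta_k-\beta_{k-2}$, with $\beta_0=\beta_{-1}=0$. By (8) and (9), $\|d\|\le C(\varrho+\|b\|)$. Let $t$ be the last instant of block $k$. Then

$$
(\mathbb E\beta_k)\Gamma=\mathbb E[\beta_k\phi_t\phi_t^\top]-\sum_{j\le k,\ k-j\text{ even}}\mathbb E\big[d_j(\phi_t\phi_t^\top-\Gamma)\big].
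$$

The first term has norm at most $\mathbb E|b_k|$. Conditioning on $\mathcal F_{j-1}$ and using (3) bounds the $j$th summand by $C\gamma^{k-j}\mathbb E|d_j|$. Young's convolution inequality gives

$$
\Big(\sum_k|(\mathbb E\beta_k)\Gamma|^2\Big)^{1/2}\le C(\varrho+\|b\|).
$$

Substituting into (11) yields $\|b\|^2\le C\varrho^2+C\omega\|b\|$. Hence $\|b\|\le C\varrho$. ∎

### C. The evidence left by the attack

**Theorem 1.** Fix a class, a block length $L$, an applicable command rule and $\varepsilon>0$. There are $h$ and $C_\varepsilon$ such that the following hold for every $s\ge0$ and every realization of a target with speed $(\nu_t)$.

(i) The entire record of the plant site has exactly its nominal law.

(ii) For every $t_1$, the attacked and nominal laws of the station's record up to time $t_1$ satisfy

$$
D(\text{attacked}\,\|\,\text{nominal})\le\varepsilon+C_\varepsilon\sum_{s<t<t_1}\nu_t^2. \tag{12}
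$$

(iii) Under rule (a), the time average of $|v^p_t-v_t|^2$ tends to $2\sigma^2$ almost surely. Under rule (b), the plant executes the attacker's sequence $w$ at all but a fraction $O(\sqrt{(\log L)/L})$ of the instants.

The attacker uses neither the law nor the speed of the target.

*Proof.* Claims (i) and (iii) follow from Lemma 2 and the ergodic theorem.

For (ii), freeze the target from time $t_1$ on. By causality, this changes neither law. By (6) and Lemma 3, given $\mathcal F_\infty$, the variables $r^s_t-\Theta_t\phi_t$ for $t>t_0$ are independent and Gaussian with covariance $I$. In block $k$, their means are $\beta_k\phi_t+(\bar\Theta_k-\Theta_t)\phi_t$. In nominal operation the means are zero.

The station's commands and its data up to $t_0$ have the same law in both cases. By convexity of $D$, the divergence is at most half the expected sum of the squared means. This is at most $\|b\|^2+C\omega^2$. Lemma 4 bounds it by $C(h^{-1/2}+h^{3/2}\omega^2)$. Choose $h$ with $Ch^{-1/2}\le\varepsilon$. ∎

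**Remark 1.** At the network ports, scheme C of [1] has the form $r^p=e+Qv^p$, with a constant, stable, secret filter $Q$. This is class L with $\nu_t=0$. Under our assumptions on $v$ and $e$, an attacker who knows only bounds on the gain and decay of $Q$ can therefore delay the commands forever. The probability that any given detector ever alarms rises by an arbitrarily small amount.

## IV. A Two-Site Detection Scheme

By Theorem 1, a large secret helps only through its increments. We therefore use a small secret that is redrawn at every step.

Let $c_0=\max_{v\in\mathcal V}|(1,v)|$ and $\psi(v)=(1,v)/c_0$. Only the first component of the replies is used, and in this section $q,r^p,r^s$ denote that component. Take

$$
q_t=a_t\,\kappa_t^\top\psi(v^p_t),\qquad \kappa_t\in\{-1,1\}^{p+1},\quad 0<a_t\le1. \tag{13}
$$

The amplitudes $a_t$ are public and the signs $\kappa_t$ are secret. In either class, (13) has a parameter with $|\theta_t|_*\le Ca_t$.

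For a window $I$, put $A=\sum_{t\in I}a_t^2$ and $\bar a=\max_{t\in I}a_t$. Let $\chi=\frac12\mathbb E|\psi(v_t)|^2$, and choose a tolerance $\eta\in(0,1]$. All sums in this section run over $I$.

**Algorithm 2: Tests on a window**

1. The plant site forms $x^p_t=\psi(v^p_t)r^p_t$ and $J^p=\frac12\sum a_t^2|x^p_t|^2$. It alarms if $J^p>(\chi+\eta)A$.
2. The station forms $x^s_t=\psi(v_t)r^s_t$ and $J^s=\sum\big(a_t\kappa_t^\top x^s_t-\frac12a_t^2|x^s_t|^2\big)$. It alarms if $J^s<(\chi-\eta)A$, or if $\sum a_t^2|x^s_t|^2>3A$.

**Theorem 2.** Suppose that the signs in $I$ are i.i.d. uniform and independent of the rest of the target. There are constants $C_0,C_1$, depending only on $\mathcal V$, such that the following probabilities are at most $C_0\eta^{-2}(A^{-1}+\bar a^2)$:

(i) the probability of a false alarm at either site;

(ii) for any attacker, the probability that neither site alarms and

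$$
\sum a_t^2\big(|v^p_t-v_t|^2+|r^s_t-r^p_t|^2\big)>C_1\eta A .
$$

*Proof.* (i) In nominal operation, $J^p$ and $J^s$ are sums of independent terms. Each term has mean $\chi a_t^2+O(a_t^4)$ and variance $O(a_t^2)$. Thus $\mathbb E(J^i-\chi A)^2\le C(A+\bar a^4A^2)$, and Markov's inequality applies. Since $x^s=x^p$ and $\chi\le1/2$, the station's energy check fires only if the plant test does.

(ii) Let $\mathcal G_t$ be generated by the attacker's randomness, the signs before time $t$, and all network signals through time $t$. Given $\mathcal G_t$, the law of $\kappa_t$ has weights proportional to

$$
\exp\big(\xi\,\kappa^\top\psi-\tau(\kappa^\top\psi)^2\big),\qquad \psi=\psi(v_t^p),\quad \xi=a_tr^p_t,\quad \tau=a_t^2/2 .
$$

Regard the mean of this law as a function of $(\xi,\tau)$. At the origin it vanishes, and its $\xi$-derivative is $\psi$. Its first and second derivatives are uniformly bounded, because they are cumulants of bounded variables. Hence $m_t=\mathbb E[\kappa_t\mid\mathcal G_t]$ satisfies

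$$
|m_t-a_tx^p_t|\le Ca_t^2\big(1+(r^p_t)^2\big),\qquad
\mathbb E\sum|m_t-a_tx^p_t|^2\le C\bar a^2A. \tag{14}
$$

Expanding the square gives

$$
\frac12\sum a_t^2|x^p_t-x^s_t|^2=J^p-J^s+B_1+B_2, \tag{15}
$$

where $B_1=\sum a_t(\kappa_t-m_t)^\top x^s_t$ and $B_2=\sum a_t(m_t-a_tx^p_t)^\top x^s_t$.

Keep in $B_1$ only those terms at which the running sum of $a_t^2|x^s_t|^2$, including the current term, is at most $3A$. This condition is $\mathcal G_t$-measurable. The result is a martingale sum with second moment at most $3(p+1)A$, and it equals $B_1$ if there is no alarm.

If there is no alarm, we also have $B_2^2\le3A\sum|m_t-a_tx^p_t|^2$ and $J^p-J^s\le2\eta A$. By (14), (15) and Markov's inequality, the absence of an alarm therefore implies

$$
\sum a_t^2|x^p_t-x^s_t|^2\le8\eta A, \tag{16}
$$

outside an event of probability $C\eta^{-2}(A^{-1}+\bar a^2)$.

It remains to pass from (16) to the signals. The first coordinate of $x^p_t-x^s_t$ gives $|r^p_t-r^s_t|\le c_0|x^p_t-x^s_t|$. The identity

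$$
r^p_t(v^p_t-v_t)=(r^p_tv^p_t-r^s_tv_t)-(r^p_t-r^s_t)v_t
$$

gives $|r^p_t|\,|v^p_t-v_t|\le c_0^2|x^p_t-x^s_t|$.

Given the past and $(v_t,v^p_t)$, the variable $(r^p_t)^2$ has mean at least 1 and bounded variance. Also, $|v^p_t-v_t|$ is bounded. Chebyshev's inequality for the resulting martingale gives

$$
\sum a_t^2|v^p_t-v_t|^2\le\sum a_t^2(r^p_t)^2|v^p_t-v_t|^2+\eta A,
$$

outside an event of probability $C/(\eta^2A)$. Together with (16), this proves (ii) with $C_1=8c_0^4+8c_0^2+1$. ∎

**Remark 2.** The constant feature in (13) cannot be dropped. Without it, and for a symmetric command law, the attack $v^p=-v$, $r^s=-r^p$ preserves the law at each site, whatever the speed. This is a reflection attack of the kind studied in [20].

## V. The Required Speed and Key Rate

### A. The speed threshold

**Theorem 3.** Fix class F or L, and a positive nonincreasing sequence $(\nu_t)$.

(i) Suppose that $\sum\nu_t^2=\infty$. For every $\alpha>0$, there are a target with speed $(\nu_t)$ and detectors at the two sites with the following properties. The probability of ever raising a false alarm is at most $\alpha$. For every attacker, the probability that the attack is persistent and no alarm is ever raised is zero.

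(ii) Suppose that $\sum\nu_t^2<\infty$. For every $\varepsilon>0$, there is one almost surely persistent attacker with the following property. For every target with speed $(\nu_t)$ and every detector at either site, the probability of ever alarming exceeds its nominal value by at most $\varepsilon$.

*Proof.* (i) Use (13) with i.i.d. signs. Define consecutive windows $I_k$, $k\ge k_0$, starting at time 1. On $I_k$, put $a_t=\min(c\nu_t,k^{-2})$, and end the window as soon as $A_k=\sum_{I_k}a_t^2\ge k^4$. Each window is finite because $\sum\nu_t^2=\infty$. The amplitudes are nonincreasing. Hence the target is admissible and has the required speed when $c$ is small and $k_0$ is large.

Apply Algorithm 2 on $I_k$ with $\eta=1/k$. Both probabilities in Theorem 2 are at most $2C_0k^{-2}$. The total false-alarm probability is therefore at most $\alpha$ for large $k_0$.

Put $g_t=|v^p_t-v_t|^2$. By the Borel–Cantelli lemma, almost surely on the event of no alarm,

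$$
\sum_{I_k}a_t^2g_t\le C_1A_k/k\quad\text{for all large }k. \tag{17}
$$

On a persistent path there are $\delta',K>0$ with $\sum_{t\le n}g_t\ge\delta'n-K$ for all $n$. Since $a_t^2$ is nonincreasing, summation by parts gives

$$
\sum_{t\le n}a_t^2g_t\ge\delta'\sum_{t\le n}a_t^2-Ka_1^2 .
$$

This contradicts (17), because $\sum_kA_k=\infty$.

(ii) Apply Theorem 1 with rule (a) and with $\varepsilon^2$ in place of $\varepsilon$. Then choose $s$ so large that the right-hand side of (12) is at most $2\varepsilon^2$ for every $t_1$. By Pinsker's inequality, the probability of an alarm by time $t_1$ changes by at most $\varepsilon$. Let $t_1\to\infty$, and average over the target. ∎

For example, the speed $\nu_t=t^{-\beta}$ suffices exactly when $\beta\le1/2$.

### B. The detection window

**Theorem 4.** Fix class F or L, and $\delta\in(0,\sigma^2]$. There are constants $c,C,T_1>0$ such that the following hold for every constant speed $\nu\in(0,1]$ and every key rate $R\in(0,\infty]$.

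(i) If $T\ge C\max(\nu^{-2},R^{-1})$, then some target with speed $\nu$ and key rate $R$ is $T$-secure.

(ii) If $T_1\le T\le c\max(\nu^{-2},R^{-1})$, then no such target is $T$-secure.

*Proof of (i).* Fix $\eta\in(0,1]$ with $C_1\eta<\delta$. Use (13) with the constant amplitude $a=c'\min(\nu,\sqrt R)$. For small $c'$, the target is admissible, has speed $\nu$, and satisfies $5(p+1)a^2\le R$. Take $c'$ small and then $C$ large. With i.i.d. signs, both probabilities in Theorem 2 are then at most $1/20$.

It remains to reduce the key rate. Divide time into epochs of $\ell\ge T$ steps, each containing $n=\ell(p+1)$ signs. Put $\epsilon=e^{-2a^2n}$. By Hoeffding's inequality and a union bound over subsets, there is a list of $\lceil4n/\epsilon^2\rceil$ sign vectors whose uniform law satisfies

$$
|\hat p(S)|\le\epsilon\quad\text{for all }S\ne\emptyset,\qquad \hat p(S)=\mathbb E\prod_{i\in S}\kappa_i .
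$$

Here $i$ indexes the individual signs of an epoch. Draw the signs of each epoch independently from this list. As $\ell\to\infty$, the logarithm of the list size divided by $\ell$ tends to $4(p+1)a^2$. So the key rate is at most $R$ for large $\ell$.

Fix a window $I$. For each sign outside $I$, let $\zeta_i=a\kappa_i+\xi_i$, with independent standard normal $\xi_i$. Outside $I$, the first reply component can be generated as

$$
\psi(v^p_t)^\top\zeta_t+\sqrt{1-|\psi(v^p_t)|^2}\;\xi'_t ,
$$

with a further independent standard normal $\xi'_t$. For any attacker, the interaction and the tests on $I$ are thus functions of the signs in $I$, the variables $\zeta_i$, and independent randomness.

Within one epoch, compare the law of these variables with their law under uniform signs. The likelihood ratio is

$$
\sum_S\hat p(S)\prod_{i\in S}z_i,\qquad
z_i=\begin{cases}\kappa_i&\text{for signs in }I,\\ \tanh(a\zeta_i)&\text{otherwise.}\end{cases}
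$$

Indeed, $z_i$ is the conditional mean of $\kappa_i$ under uniform signs. Under that law the $z_i$ are independent and centred, and $\mathbb E\tanh^2(a\zeta_i)\le2a^2$. By orthogonality, the variance of the likelihood ratio is at most

$$
\epsilon^2\,2^{T(p+1)}(1+2a^2)^n\le2^{T(p+1)}e^{-2a^2n}.
$$

This tends to zero as $\ell\to\infty$, uniformly in $I$.

The window meets at most two epochs. For large $\ell$, replacing the signs of those epochs by uniform signs therefore changes each of the two probabilities by at most $1/20$. After the replacement, Theorem 2 applies. This proves (i).

*Proof of (ii).* Either $T\le c\nu^{-2}$ or $T\le c/R$. In each case we find a window and an attacker with three properties:

- the law at the plant site is nominal;
- the joint law of the target and the station's record is within $1/10$ of nominal in total variation;
- the damage in the window is at least $\sigma^2T$ with probability at least $9/10$.

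The attack then causes this damage without an alarm with probability at least $9/10-1/10-2/10>1/10$. This contradicts $T$-security.

Suppose that $T\le c\nu^{-2}$. Apply Theorem 1 with rule (a), $L=1$, $s=0$ and $\varepsilon=1/100$, and take the window $(h,h+T]$. If $T_1\ge h$ and $c$ is small, the bound (12) is at most $1/50$. Pinsker's inequality gives the second property. The third follows from the law of large numbers when $T_1$ is large.

Suppose that $T\le c/R$. Let $O_k$ be the nominal record on the $k$th window of length $T$, and let $O_0$ be the public history. Write $\mathsf I$ for mutual information. For large $K$,

$$
\sum_{k=1}^K\mathsf I(\theta;O_k\mid O_0,\dots,O_{k-1})\le H(\theta_1,\dots,\theta_{KT})\le2RKT .
$$

Hence some term, say the $k$th, is at most $2RT$.

The attacker listens until window $k$, and then draws a target from its posterior law. It answers the station by simulating a plant site with that target. Meanwhile it sends independent commands with the nominal law to the real plant. This gives the first and third properties.

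Given the past, the station's window record has its nominal marginal law and is independent of $\theta$. The divergence of the nominal joint law from the attacked one is therefore exactly the $k$th mutual information. By Pinsker's inequality, the total variation is at most $\sqrt{RT}$, which is at most $1/10$ if $c\le1/100$. ∎

## VI. Conclusions

For command-driven additive targets from a fixed class, detection is governed by the quadratic variation of the secret. Under a nonincreasing speed limit, all persistent attacks can be exposed exactly when $\sum\nu_t^2$ diverges. At constant speed, the required window has order $\max(\nu^{-2},R^{-1})$. A key rate of order $\nu^2$ is therefore necessary and sufficient to make full use of the speed $\nu$. An affine target attains these orders without changing the closed loop.

The constants depend on the class, and we have not determined how they grow with the number of features. The proofs assume bounded i.i.d. commands and Gaussian innovations. They do not cover targets that also filter the innovation, such as the secret post-filters of [1], or secret filters at the station.

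## References

[1] L. Li, S. X. Ding, M. Zhong, D. Zhao, and Y. Shi, "Analysis, detection and control of secure and safe cyber-physical control systems in a unified framework," arXiv:2601.07150, 2026.

[2] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Syst. Mag.*, vol. 35, 2015.

[3] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017.

[4] S. Weerakkody and B. Sinopoli, "Detecting integrity attacks on control systems using a moving target approach," in *Proc. IEEE CDC*, 2015.

[5] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] C. Schellenberger and P. Zhang, "Detection of covert attacks on cyber-physical systems by extending the system dynamics with an auxiliary system," in *Proc. IEEE CDC*, 2017.

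[7] M. J. Khojasteh, A. Khina, M. Franceschetti, and T. Javidi, "Learning-based attacks in cyber-physical systems," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[8] A. Rangi, M. J. Khojasteh, and M. Franceschetti, "Learning-based attacks in cyber-physical systems: Exploration, detection, and control cost trade-offs," arXiv:2011.10718, 2020.

[9] V. Mattos, A. Bhaya, D. S. Menasche, and A. O. de Sá, "Iterative behavioral identification for covert misappropriation attacks," arXiv:2610.32662, 2026.

[10] S. S. Damera and J. S. Baras, "A re-keying game for encrypted multi-agent control under persistent threats," arXiv:2607.12742, 2026.

[11] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, vol. 2, 1974.

[12] E. Greenshtein, "Comparison of sequential experiments," *Ann. Statist.*, vol. 24, 1996.

[13] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

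[14] P. L. Yu, J. S. Baras, and B. M. Sadler, "Physical-layer authentication," *IEEE Trans. Inf. Forensics Security*, vol. 3, 2008.

[15] G. J. Simmons, "Authentication theory/coding theory," in *Proc. CRYPTO*, 1984.

[16] U. M. Maurer, "Authentication theory and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[17] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.*, vol. 22, 1993.

[18] Y. Dodis and A. Smith, "Correcting errors without leaking partial information," in *Proc. ACM STOC*, 2005.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[20] J. Ueda and J. Blevins, "Affine transformation-based perfectly undetectable false data injection attacks on remote manipulator kinematic control with attack detector," *IEEE Robot. Autom. Lett.*, vol. 9, 2024.
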